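\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sd}{\mathrm{Sd}}
\newcommand{\done}{\hfill$\square$\smallskip}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\LARGE \bf
Shrinking the Basins of All Bad Minima\\ by Exactly One Dimension per Extra Copy
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sohl-Dickstein and Kawaguchi \cite{sk} observed that two auxiliary parameters remove every bad critical point from a loss whose global minimum is zero. Their modification does not shrink the set of initializations from which gradient flow fails. We ask how thin this set can be made. The answer is set by the number $k$ of copies of the original parameters that the modified loss carries. An explicit formula confines the failures to codimension $k-1$, for every analytic loss with a zero in a given box. From all other initializations the flow converges to a finite global minimum. Conversely, no modification that depends continuously on the loss and upper bounds the loss of its best copy can guarantee a larger codimension, however many auxiliary parameters it has.
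\end{abstract}

\section{Shrinking the basins of all bad minima}

Fix $\rho>0$, and let $\cL$ be the set of real analytic losses $L:\R^d\to[0,\infty)$ that vanish somewhere in $[-\rho,\rho]^d$. The modified loss of \cite{sk},
\begin{equation}\label{eq sk}
L(\theta)\bigl(1+(ae^b-1)^2\bigr)+\lambda a^2 ,
\end{equation}
has no bad critical points. Under gradient flow, however, $\theta$ traces the same curve as it does for $L$, so every bad basin survives. How small can a modification make the bad basins?

For $k\ge1$, a \emph{$k$-copy augmentation} consists of a complete Riemannian manifold $X$, of any finite dimension $N$, and a rule that assigns to each $L\in\cL$ a $C^2$ function $\tL$ on $X$ and maps $\theta_1,\dots,\theta_k:X\to\R^d$. We make two requirements. First, a small modified loss must certify a good copy:
\begin{equation}\label{eq sound}
\tL(x)\ \ge\ \min_i L(\theta_i(x)).
\end{equation}
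Second, on polynomial losses of bounded degree, $\tL(x)$ and $\theta_i(x)$ must be jointly continuous in $x$ and the coefficients of $L$. Equation \ref{eq sk} is a $1$-copy augmentation.

The flow $\dot x=-\nabla\tL(x)$ exists for all $t\ge0$, since its length up to time $t$ is at most $(t\tL(x(0)))^{1/2}$. The \emph{failure set} $B(L)$ is the set of initializations for which $\tL(x(t))$ does not tend to zero. It includes the basins of bad minima at infinity as well as those of finite bad critical points.

Our augmentation has parameters $w_i\in\R^d$ and $b_i\in\R$ for $i=1,\dots,k$, and a unit vector $a\in S^{k-1}$, with the standard product metric. For $k=2$, $a$ is a single angle. Write $p_i=a_i^2$, fix $\omega\in\R^d$ with rationally independent entries, and set
\begin{align}
\theta_i&=\rho\sin(w_i+\omega\arsinh b_i),\nonumber\\
\tL&=Ae^R,\qquad A=\sum_{i}p_iL(\theta_i),\label{eq aug}\\
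R&=\sum_{i}\Bigl[|w_i|^2+e^{-\sinh b_i}+\frac{p_i}{6}\bigl(1-p_i+\sin^2b_i\bigr)\Bigr],\nonumber
\end{align}
where the sine acts on each coordinate. Every term of $R$ is nonnegative, so Equation \ref{eq sound} holds.

A copy with appreciable weight $p_i$ descends $L$ through $w_i$, while the term $p_i\sin^2b_i$ holds $b_i$ in place. A copy with a much higher loss loses its weight and is released. Its $b_i$ then starts toward infinity, as $b$ does in Equation \ref{eq sk}. Here that motion carries $\theta_i$ along a curve that is dense in the box, and it slows down so sharply that the copy stays near a zero of $L$ long enough to regain its weight. The flow can therefore stop at positive loss only when all $k$ copies share the weight. The concave term $p_i(1-p_i)$ makes such a tie unstable in $k-1$ directions.

\begin{theorem}\label{thm upper}
For every $k\ge1$ and $L\in\cL$, the loss in Equation \ref{eq aug} has the following properties.

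(i) At every critical point with $\tL>0$, the Hessian has at least $k-1$ negative eigenvalues.

(ii) Every trajectory that starts with all $a_i\ne0$ converges to a point of $X$.

(iii) $B(L)$ lies in a countable union of $C^1$ submanifolds of codimension at least $k-1$. Every trajectory outside $B(L)$ converges to a point at which each $\theta_i$ with $a_i\neq0$ is a global minimizer of $L$.
\end{theorem}

The codimension cannot be improved.

\begin{theorem}\label{thm lower}
For every $k$-copy augmentation there is a polynomial $L\in\cL$ of degree $2k+2$ whose failure set has codimension at most $k-1$. More precisely, $B(L)$ has positive Hausdorff measure in dimension $\max\{N-k+1,0\}$.
\end{theorem}

The obstruction comes from losses with $k+1$ wells. The copies always leave one well empty, so an adversary can raise the occupied wells and keep the global minimum at zero. If all failure sets were thinner than Theorem \ref{thm lower} allows, a degree argument would give a loss that is the adversary's reply to one of its own low points. This contradicts Equation \ref{eq sound}.

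Appendices \ref{app upper} and \ref{app lower} contain the proofs.

\section{What does this buy?}

The two theorems determine the best possible guarantee for every $k$. One copy fails, for some loss, on a set of positive measure. Two copies succeed almost everywhere, and each further copy removes exactly one more dimension. No finite number succeeds everywhere. In particular, no augmentation makes every $\tL$ convex with infimum zero, or gives every $\tL$ a Polyak--{\L}ojasiewicz inequality $|\nabla\tL|^2\ge\mu\tL$, even with $\mu>0$ depending on $L$. In contrast, the average of $L$ over an arbitrary probability measure is linear in the measure.

Theorem \ref{thm lower} is not a statement about computation. The rule may inspect all of $L$, and may even compute its roots. For instance, a monic $L\in\cL$ of degree $2k$ in one variable factors as $\prod_{i=1}^k((\theta-\alpha_i)^2+\beta_i^2)$ with $\alpha_1\le\dots\le\alpha_k$. On these losses the rule $\theta_i=\alpha_i$, $\tL=0$ is continuous and never fails. The proof of Theorem \ref{thm lower} uses only monic polynomials in one variable of the next even degree.

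Equation \ref{eq sk} was abstracted from the added neurons of \cite{liang,kk}. Minima at infinity are discussed in \cite{kk,sk} and studied in general in \cite{josz}. Liang, Sun and Srikant \cite{lsr} exclude both bad local minima and descent to infinity for certain regularized networks with more neurons than samples. Overparameterization is also known to turn minima into saddles in particular models \cite{fa,ma}. Global convergence theorems for weighted particles use an infinite-particle limit \cite{cb,ppp} or a sufficiently dense initialization \cite{chizat}. Theorem \ref{thm upper} assumes no architecture, and its number of copies does not depend on $L$ or $d$. We know of no earlier lower bound on the failure set that covers all augmentations.

Several ingredients are borrowed. Multiplying a loss with minimum zero by a positive factor is the device of \cite{sk}. Squared weights are standard \cite{chizat,lkb}, as is searching along a space-filling curve \cite{ssl}. Dong and Tong \cite{dt} pair a descending copy with an exploring one, using noise and an explicit swap where we use a single gradient flow. Topological lower bounds for algorithms appear in \cite{smale}, and for the length of an output list in \cite{cmy}. Lemma \ref{lem degree} below is a relative of the fixed point and selection theorems in \cite{em,usp}.

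Equation \ref{eq aug} is not a practical optimizer. It encodes an extremely slow exhaustive search, and we analyze only continuous time. Unlike \cite{sk}, it needs analyticity and a box containing a minimizer. Theorem \ref{thm lower} concerns the worst loss in $\cL$, and it does not cover the added neurons of \cite{liang,kk}, which need not satisfy Equation \ref{eq sound}.

\begin{appendices}

\section{With $k$ copies, failures can be confined to codimension $k-1$}\label{app upper}

We use three classical facts.

(F1) If $f\ge0$ is analytic on a compact analytic Riemannian manifold, there are $\kappa,f_1>0$ and $\alpha\in(0,1)$ such that $|\nabla f|\ge\kappa f^{1-\alpha}$ wherever $f\le f_1$. This is {\L}ojasiewicz's inequality, applied on a finite cover of the zero set.

(F2) A bounded trajectory of an analytic gradient flow converges to a critical point \cite{loj}.

(F3) Suppose that the derivative of a $C^1$ local diffeomorphism at a fixed point has $l$ eigenvalues of modulus greater than one. Then there are a neighborhood $O$ of the point and a $C^1$ disk $W$ of codimension $l$ such that every point whose forward orbit stays in $O$ lies in $W$ \cite[Theorem III.7]{shub}.

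Let $g(\vartheta)=L(\rho\sin\vartheta)$. This is an analytic function on the torus $\mathbb T^d=(\R/2\pi\mathbb Z)^d$, and it has a zero $\vartheta^*$. Write $\vartheta_i=w_i+\omega\arsinh b_i$ and
\[
v(b)=-\tfrac{d}{db}e^{-\sinh b}=e^{-\sinh b}\cosh b .
\]
Since $v'/v=\tanh b-\cosh b$ is negative and tends to $-\infty$, the function $v$ decreases to zero. By l'H\^opital's rule, for each fixed $b_-$,
\begin{equation}\label{eq slow}
\int_{b_-}^{\beta}\frac{db}{v(b)}=o\Bigl(\frac1{v(\beta)}\Bigr)\qquad(\beta\to\infty).
\end{equation}

Where $A>0$, put $E=\log\tL=\log A+R$. The gradient flow of $E$ is a time change of that of $\tL$, and it satisfies
\begin{equation}\label{eq flow}
\begin{gathered}
\dot w_i=-2w_i-p_i\nabla g(\vartheta_i)/A,\\
\dot b_i=v(b_i)-p_iF_i,\qquad \dot p_i=r_ip_i,
\end{gathered}
\end{equation}
where
\begin{align*}
F_i&=\frac{\sin2b_i}{6}+\frac{\omega\cdot\nabla g(\vartheta_i)}{A\sqrt{1+b_i^2}},\\
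r_i&=-4\Bigl(\partial_{p_i}E-\sum_jp_j\partial_{p_j}E\Bigr).
\end{align*}
Here $\partial_{p_i}E=g(\vartheta_i)/A+(1-2p_i+\sin^2b_i)/6$, and the second summand lies in $[-\frac16,\frac13]$. Hence
\begin{equation}\label{eq rate}
\bigl|r_i-4+4g(\vartheta_i)/A\bigr|\le2 .
\end{equation}

Zeros of $\tL$ are stationary, so a trajectory with $\tL_0=\tL(x(0))>0$ has $A>0$ at all times. The next two lemmas concern such a trajectory.

\begin{lemma}\label{lem capture}
Either the trajectory converges to a zero of $\tL$, or there is $A_0>0$ such that $A>A_0$ at all times.
\end{lemma}

\emph{Proof.} Apply (F1) to $\sum_ia_i^2g(\vartheta_i)$ on $(\mathbb T^d)^k\times S^{k-1}$. Its gradient is the $(w,a)$ part of $\nabla A$. Thus $|\nabla A|\ge\kappa A^{1-\alpha}$ at every point of $X$ with $A\le f_1$.

We have $|w_i|\le\sqrt R$, and $v(b_i)\le1$ if $b_i\ge0$. If $b_i<0$, then $\cosh b_i\le1+|\sinh b_i|\le e^{-\sinh b_i}$, so $v(b_i)\le R^2$. The remaining terms of $\nabla R$ are bounded. Therefore $|\nabla R|\le C(1+R)^2$ for a constant $C$. Along the trajectory $R\le\log(\tL_0/A)$. So there is $A_0\in(0,f_1]$ such that, on the trajectory, $A\le A_0$ implies
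\[
A|\nabla R|\le\tfrac\kappa2A^{1-\alpha}\le\tfrac12|\nabla A| .
\]
Suppose that $A\le A_0$ at some time. From $\dot x=-e^R(\nabla A+A\nabla R)$ we get
\[
\dot A\le-\tfrac12e^R|\nabla A|^2,\qquad \tfrac12|\nabla A|\le|\dot x|\le\tfrac32e^R|\nabla A| .
\]
Hence $A\le A_0$ from then on, and $-\frac{d}{dt}A^\alpha\ge\frac{\alpha\kappa}3|\dot x|$. The trajectory has finite length, so it converges to a critical point. Since $|\dot x|\ge\frac\kappa2A^{1-\alpha}$, the limit has $A=0$. \done

\begin{lemma}\label{lem bounded}
If $A>A_0>0$ at all times, then $w$ is bounded, and so is every $b_i$ with $a_i(0)\ne0$.
\end{lemma}

\emph{Proof.} Since $A_0\le\tL\le\tL_0$, we may use the time variable of Equation \ref{eq flow}, which also ranges over $[0,\infty)$. The bound $R\le\log(\tL_0/A_0)$ shows that $w$ is bounded and that all $b_j$ stay above some $b_-$. The gradient and Hessian of $E$ are therefore bounded along the trajectory, and $|\dot x|^2$ is Lipschitz in time. It is also integrable, because $E\ge\log A_0$. Thus $|\dot x|\to0$.

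Fix $i$ with $p_i(0)>0$, and drop the index. Choose $C>0$ with $|F|,|r|\le C$ at all times. Suppose that $\sup b=\infty$.

\emph{The copy passes near $\vartheta^*$.} By Kronecker's theorem, every half-line $\{s\omega:s\ge s_0\}$ is dense in $\mathbb T^d$. The variation of $\arsinh$ over $[n\pi,(n+1)\pi]$ tends to zero. So along some sequence of integers $n\to\infty$, we have $\omega\arsinh b\to\vartheta^*$ in $\mathbb T^d$ uniformly for $b$ in that interval. All limits below are along this sequence.

Let $\beta=n\pi+\pi/12$, so that $\sin2b\ge\frac12$ on $[\beta,\beta+1]$. For large $n$, let $t_2$ be the first time at which $b=\beta+1$, and let $t_1$ be the last earlier time at which $b=\beta$. Then $t_1\to\infty$, and $F\ge\frac1{13}$ on $[t_1,t_2]$ for large $n$. By Equation \ref{eq flow}, uniformly on $[t_1,t_2]$,
\[
p=\frac{v(b)-\dot b}{F}\to0,\qquad 2w=-\dot w-\frac{p\nabla g(\vartheta)}{A}\to0 .
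\]
Hence $g(\vartheta)\to g(\vartheta^*)=0$ uniformly there. By Equation \ref{eq rate}, $r\ge1$ on $[t_1,t_2]$ for large $n$.

\emph{It arrives with very little weight.} Put $T=1/v(\beta)$, which tends to infinity. On $[t_1,t_2]$ we have $\dot b\le v(b)\le1/T$, so $t_2-t_1\ge T$. Since $\dot p\ge p$ there and $p(t_2)\le1$, we get $p(t_1)\le e^{-T}$.

\emph{It had no time to lose so much weight.} Let $t_0=t_1-T/(2C)$. Since $|r|\le C$, we have $p\le e^{-T/2}$ at all nonnegative times in $[t_0,t_1]$. As $p(0)>0$ is fixed, this forces $t_0>0$ for large $n$. Also $Ce^{-T/2}\le1/(2T)$ for large $n$. So at every time in $[t_0,t_1]$ with $b\le\beta$,
\[
\dot b\ge v(b)-\tfrac1{2T}\ge\tfrac12v(b)>0 .
\]
In particular $b$ cannot reach $\beta$ from above during $[t_0,t_1]$. Since $b(t_1)=\beta$, we have $b\le\beta$ on the whole interval, and so
\[
\frac{T}{2C}=t_1-t_0\le2\int_{b_-}^\beta\frac{db}{v(b)} .
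\]
This contradicts Equation \ref{eq slow}. \done

\emph{Proof of Theorem \ref{thm upper}.} (i) At a critical point with $\tL>0$, Equation \ref{eq flow} gives $p_iF_i=v(b_i)>0$. So every $p_i$ is positive, and $a\mapsto p$ is a local diffeomorphism onto the open $(k-1)$-simplex. With $w$ and $b$ fixed, $E$ is the logarithm of a positive linear function of $p$, plus a linear function, minus $|p|^2/6$. Its Hessian in $p$ is therefore negative definite. At a critical point the Hessian is independent of coordinates, and $\nabla^2\tL=\tL\,\nabla^2E$. Thus $\nabla^2\tL$ is negative definite on a subspace of dimension $k-1$.

(ii) This follows from Lemmas \ref{lem capture} and \ref{lem bounded} and (F2).

(iii) Outside $B(L)$ the second case of Lemma \ref{lem capture} cannot occur, because $\tL\ge A$. So the trajectory converges to a point with $\sum_ip_iL(\theta_i)=0$, as claimed.

For Equation \ref{eq aug} with $m$ copies, let $Z_m$ be the set of initializations whose trajectories converge to a critical point of positive loss. We bound $Z_m$ as in \cite{lee,pp}. The time-one map $\Phi$ of the flow is a diffeomorphism onto an open set, and its derivative at a critical point is $\exp(-\nabla^2\tL)$. By (i), fact (F3) applies with $l\ge m-1$ at each critical point of positive loss. Countably many of the neighborhoods $O$ cover these points. A trajectory from $Z_m$ eventually stays in one of them. Hence $Z_m$ lies in countably many submanifolds $\Phi^{-n}(W)$, each of codimension at least $m-1$.

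Now take a trajectory in $B(L)$, so that the second case of Lemma \ref{lem capture} holds. Let $J=\{i:a_i(0)\ne0\}$ and $m=|J|$. The weights outside $J$ remain zero, and those copies contribute to $E$ only the separate terms $|w_j|^2+e^{-\sinh b_j}$. Up to a time change with rate bounded above and below, the variables indexed by $J$ thus follow the $m$-copy flow. By Lemma \ref{lem bounded} and (F2), they converge to a critical point with $A\ge A_0$. So their initial values lie in $Z_m$. The equations $a_j=0$ for $j\notin J$ add $k-m$ to the codimension, for a total of at least $k-1$. There are finitely many choices of $J$. \done

\section{No $k$-copy augmentation does better}\label{app lower}

We use singular homology with coefficients in $\mathbb Z/2$; see \cite{hatcher} for the standard constructions. Write $\mathcal H^n$ for $n$-dimensional Hausdorff measure, and set $n_0=\max\{N-k+1,0\}$.

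\begin{lemma}\label{lem push}
If $\mathcal H^{n_0}(B(L))=0$, then
\[
H_q\bigl(\{\tL<c'\},\{\tL<c\}\bigr)=0
\]
for all $q<k$ and all $0<c\le c'\le\infty$.
\end{lemma}

\emph{Proof.} Each class comes from a finite simplicial pair $(K,K')$ with $\dim K\le k-1$, under a continuous map $f$ into the given pair of open sets.

We first perturb $f$ so that it misses $B=B(L)$. If $n_0=0$, then $B$ is empty. Otherwise embed $X$ in some $\R^M$, and let $\Pi$ be the projection from a tubular neighborhood. The product of an $\mathcal H^n$-null set with $\R^l$ is $\mathcal H^{n+l}$-null, so $\Pi^{-1}(B)$ is $\mathcal H^{M-k+1}$-null. Approximate $f$ by a piecewise linear map $f':K\to\R^M$. The vectors $y$ for which $f'+y$ meets $\Pi^{-1}(B)$ form a Lipschitz image of $\Pi^{-1}(B)\times K$, and so have Lebesgue measure zero. For any other small $y$, the map $\Pi\circ(f'+y)$ misses $B$. If it is close enough to $f$, the two are homotopic as maps of pairs.

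Now apply the flow, which preserves both sublevel sets. The image of each point of $K$ eventually enters the open set $\{\tL<c\}$. By compactness, all have entered by a common time. The class is therefore zero. \done

\begin{lemma}\label{lem degree}
Let $V=\R^k$, and let $U\subset V\times X$ be open. Suppose that its slices $U_u=\{x:(u,x)\in U\}$ satisfy $H_q(X,U_u)=0$ for all $u\in V$ and $q<k$. Let $\phi:V\times X\to V$ be continuous and bounded, and suppose that $\nu(u,x)=u-\phi(u,x)$ has no zero in $U$. Then for some $u$, the map $\nu_u=\nu(u,\cdot)$ induces a nonzero homomorphism
\[
H_k(X,U_u)\to H_k(V,V\setminus0).
\]
\end{lemma}

\emph{Proof.} Let $Q$ be a closed ball about $0$ containing the values of $\phi$, so that $\nu\ne0$ when $u\notin Q$. We work in $C_*(V,V\setminus Q)\otimes C_*(X)$, which has commuting boundary maps $\partial_V$ and $\partial_X$. A basis consists of the products $\sigma\otimes\tau$ of singular simplices for which the image $|\sigma|$ meets $Q$. Call a chain \emph{low} if it is a sum of basis elements with $|\sigma|\times|\tau|\subset U$.

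Let $\xi$ be a cocycle representing the generator of $H^k(V,V\setminus0)$. In total degree $k$, define a linear functional by
\[
I(\sigma\otimes\tau)=\xi\bigl(\nu_\#(\sigma\times\tau)\bigr),
\]
where $\times$ is the cross product of chains. Since $\xi$ vanishes on chains that avoid $0$, $I$ is well defined and vanishes on low chains. Since $\xi$ is a cocycle, $I(\partial_V\eta)=I(\partial_X\eta)$ for every $\eta$ of total degree $k+1$.

For $q=0,\dots,k$ we construct a chain $\zeta_q$ of bidegree $(k-q,q)$ such that
\begin{equation}\label{eq zeta}
\partial_V\zeta_q=0,\qquad\partial_X\zeta_q\text{ is low},\qquad I(\zeta_q)=1 .
\end{equation}
Take $\zeta_0=\sigma\otimes x_0$, where $x_0$ is any point and $\sigma$ is an affine $k$-simplex with $Q$ in its interior. The homotopy $u-s\phi(u,x_0)$, $0\le s\le1$, has no zero outside $Q$. Hence $I(\zeta_0)=\xi(\sigma)=1$.

Suppose that $q<k$, and write $\zeta_q=\sum_\sigma\sigma\otimes z_\sigma$ over distinct $\sigma$. For each $u\in|\sigma|$, the chain $z_\sigma$ is a relative $q$-cycle of $(X,U_u)$. By hypothesis $z_\sigma=\partial e+e'$, with $e'$ supported in $U_u$. As $U$ is open, $e'$ is also supported in $U_{u'}$ for all $u'$ in a neighborhood of $u$. Let $\Sd$ be barycentric subdivision in the $V$ factor, iterated until every piece of each $\sigma$ lies in one of the neighborhoods chosen for $\sigma$. Using the corresponding $e$ and $e'$ on each piece gives
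\[
\Sd\,\zeta_q=\partial_X\eta+\ell,\qquad\ell\text{ low}.
\]
There is a chain homotopy $D$ with $\Sd+\mathrm{id}=\partial_VD+D\partial_V$. Neither $D$ nor $\partial_V$ enlarges supports, so both preserve low chains.

Set $\zeta_{q+1}=\partial_V\eta$. Then $\partial_V\zeta_{q+1}=0$, and $\partial_X\zeta_{q+1}=\partial_V\ell$ is low. Moreover,
\begin{align*}
I(\zeta_{q+1})&=I(\partial_X\eta)=I(\Sd\,\zeta_q)\\
&=I(\zeta_q)+I(\partial_VD\zeta_q)\\
&=I(\zeta_q)+I(D\partial_X\zeta_q)=1 .
\end{align*}
This proves Equation \ref{eq zeta} for all $q\le k$.

Finally, $\zeta_k$ is a finite sum $\sum_uu\otimes z_u$ over distinct points $u$, and each $z_u$ is a relative $k$-cycle of $(X,U_u)$. Since $I(\zeta_k)=1$, some term has $\xi((\nu_u)_\#z_u)=1$. \done

\emph{Proof of Theorem \ref{thm lower}.} Fix distinct $y_0,\dots,y_k\in[-\rho,\rho]$, and let $y$ denote the first coordinate of $\theta$. Define
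\begin{align*}
P&=\{u\in[0,\infty)^{k+1}:\min\nolimits_ju_j=0\},\\
L_u(\theta)&=\prod_{j=0}^k\bigl((y-y_j)^2+u_j\bigr),\qquad u\in P .
\end{align*}
Each $L_u$ is in $\cL$ and has degree $2k+2$. Suppose that $\mathcal H^{n_0}(B(L_u))=0$ for every $u\in P$.

\emph{The adversary.} Choose $\delta\in(0,1]$ so that the slabs $|y-y_j|\le2\delta$ are disjoint. Let $\psi_j:\R^d\to[0,1]$ be continuous, equal to $1$ for $|y-y_j|\le\delta$ and to $0$ for $|y-y_j|\ge2\delta$. With $\theta_i$ the maps assigned to $L_u$, set
\[
\phi_j(u,x)=\max_i\psi_j(\theta_i(x)),\qquad j=0,\dots,k .
\]
There are $k$ copies and $k+1$ slabs, so some $\phi_j$ is zero. Thus $\phi$ is a continuous bounded map from $P\times X$ to $P$.

Let $0<\epsilon\le\delta$. If $\tL_u(x)<\epsilon^{2k+2}$, then by Equation \ref{eq sound} some factor of $L_u$ is less than $\epsilon^2$ at some copy. Hence
\begin{equation}\label{eq well}
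\phi_j(u,x)=1\ \text{ and }\ u_j<\epsilon^2\quad\text{for some }j .
\end{equation}

The quotient map to $V=\R^{k+1}/\R\mathbf 1\cong\R^k$, where $\mathbf 1=(1,\dots,1)$, restricts to a homeomorphism from $P$ to $V$. We identify these spaces. The set $U=\{(u,x):\tL_u(x)<\delta^{2k+2}\}$ is open by continuity of the augmentation. Equation \ref{eq well} shows that $\phi(u,x)\ne u$ on $U$. Lemma \ref{lem push} gives $H_q(X,U_u)=0$ for $q<k$. By Lemma \ref{lem degree}, there are $u$ and a relative $k$-cycle $z$ of $(X,U_u)$ with $(\nu_u)_*[z]\ne0$.

\emph{Reduction to one well of height zero.} The support $K$ of $\partial z$ is compact, so it lies in $U_{u'}$ for all $u'$ in a ball about $u$. For these $u'$, the maps $\nu_{u'}:(X,K)\to(V,V\setminus0)$ are homotopic to one another. Points with exactly one zero coordinate are dense in $P$. We may therefore assume that $u_j=0$ for exactly one index $j$.

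\emph{The contradiction.} Choose $\epsilon\in(0,\delta]$ with $\epsilon^2\le u_l$ for all $l\ne j$, and let $U'=\{\tL_u<\epsilon^{2k+2}\}$. Lemma \ref{lem push} gives $H_{k-1}(U_u,U')=0$. By the exact sequence of the triple, $H_k(X,U')\to H_k(X,U_u)$ is onto. So $\nu_u$ also induces a nonzero map on $H_k(X,U')$.

By Equation \ref{eq well}, $\phi_j(u,\cdot)=1$ on $U'$. It follows that $\nu_u(U')$ misses the ray $\Gamma\subset V$ that is the image of $\{se_j:s\ge0\}$, where $e_j$ is the $j$th coordinate vector. Indeed, suppose that $u-\phi=se_j+\mu\mathbf 1$ at a point of $U'$. Coordinate $j$ gives $\mu=-1-s<0$. A coordinate $l$ with $\phi_l=0$ gives $\mu=u_l\ge0$, which is impossible.

The map $H_k(X,U')\to H_k(V,V\setminus0)$ therefore factors through $H_k(V,V\setminus\Gamma)$. This group is zero, because $V\setminus\Gamma$ is star-shaped about the image of $-e_j$. We have a contradiction, so $\mathcal H^{n_0}(B(L_u))>0$ for some $u$. \done

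\end{appendices}
\end{document}
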